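# Multidimensional Density Estimates under Conditional Independence: Minimax Exponents and the Limits of Random Normalizing Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yodé showed that the hypothesis of independence improves the observable $L_2$ accuracy for a $\beta$-smooth density on $[0,1]^d$ to $\{\sqrt{\log(2/\alpha_n)}/n\}^{2\beta/(4\beta+d)}$. We study how far that hypothesis can be weakened. Suppose only that any $s$ coordinates are independent given the others, where $2\le s<d$. For positive densities this is the same as independence. On a Hölder ball of sufficiently large radius, where densities may vanish, we prove that the minimax rate under this hypothesis is $n^{-\beta/(2\beta+1)}\vee n^{-(2\beta+s)/(2\beta+2d)}$, up to a logarithmic factor. For levels $\alpha_n$ that are bounded away from one and at most polynomially small, Yodé's accuracy remains optimal if $s>2\beta(d-2\beta)/(d+4\beta)$, and is unattainable under the reverse strict inequality. On the same balls we find the exponents of both problems for every family of such conditional independence statements, including the pairwise Markov property of any graph.

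**AMS Subject Classification:** 62G07; 62G15; 62C20; 62H22.

**Keywords:** density estimation, minimax theory, random normalizing factor, conditional independence, error-correcting code.

## 1 Introduction

A structural hypothesis may allow a density to be estimated faster than the minimax rate. Random normalizing factors (RNF), introduced by Lepski [11] and developed by Hoffmann and Lepski [7], measure how much of this gain can be reported without assuming that the hypothesis is true. Yodé [18] found the optimal RNF for the hypothesis of independence. His densities are not bounded below, and for such densities many weaker hypotheses, which usually amount to independence, no longer do. This paper determines which of them still give his accuracy, apart from a borderline case, and what the others give instead.

### 1.1 Statistical setting

We observe $n$ independent copies of a vector $X$ with density $f$ on $[0,1]^d$, $d\ge2$. Write $[d]=\{1,\dots,d\}$. Fix $\beta>0$, $L>0$ and $S>1$, and put $m=\lceil\beta\rceil-1$. Let $\Sigma$ be the set of densities $f\le S$ of class $C^m$ whose Taylor polynomials of order $m$ satisfy
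$$|f(x)-P_{m,f,y}(x)|\le L\|x-y\|^\beta,\qquad x,y\in[0,1]^d .$$
As in the lower bound of [18], smoothness is required on the cube only, so the uniform density belongs to $\Sigma$.

Let $\mathcal I$ be a nonempty family of subsets of $[d]$, each with at least two elements. Denote by $\Sigma(\mathcal I)$ the set of $f\in\Sigma$ such that, for every $I\in\mathcal I$, the variables $X_i$, $i\in I$, are mutually independent given the other coordinates. By continuity, this means that every *$I$-section* of $f$, obtained by fixing the coordinates outside $I$, is a product of nonnegative functions of one variable. The main examples are the following.

- $\mathcal I=\{[d]\}$ gives the class $\Sigma_0$ of product densities studied in [18].
- $\mathcal I_s$ is the family of all subsets of size $s$.
- $\mathcal I_G$ is the family of non-edges of a graph $G$ on $[d]$. It expresses the pairwise Markov property.

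Let $x^{i\to y}$ denote $x$ with its $i$th coordinate replaced by $y$. If $i\ne j$ lie in a common member of $\mathcal I$, then every $f\in\Sigma(\mathcal I)$ satisfies
$$f(x)\,f(x^{i\to y,\,j\to z})=f(x^{i\to y})\,f(x^{j\to z}).\tag{1.1}$$

### 1.2 Minimax approach

The $L_2$ minimax rate is $\varphi_n(\Sigma)=n^{-\beta/(2\beta+d)}$ on $\Sigma$ and $n^{-\beta/(2\beta+1)}$ on $\Sigma_0$; see [6, 18]. Lepski [12] and Rebelles [13] obtained adaptive estimators for independent blocks of coordinates. For $d>2$, $\beta>d/4$ and $\alpha_n\sim n^{-a}$ with $a$ small, Yodé [18] showed that the best observable accuracy under independence is
$$\varphi_n(\alpha_n)=\Big(n^{-1}\sqrt{\log(2/\alpha_n)}\Big)^{\frac{2\beta}{4\beta+d}}.$$

### 1.3 Conditional independence

For positive densities, the Hammersley–Clifford theorem [10] turns conditional independence into a factorization over cliques. Rates governed by the largest clique are known for Lipschitz densities bounded below (Vandermeulen, Tai and Aragam [17]) and for densities assumed to factorize (Kwon, Kim, Ohn and Chae [9]). Without positivity, [16] gives an $L_1$ upper bound for Lipschitz densities with the *global* Markov property. That property is stronger than the pairwise one, and for the empty graph it is independence itself.

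In finite tables, the extra solutions of (1.1) caused by zeros were studied algebraically by Fink [3] and by Swanson and Taylor [15]. We know of no earlier minimax rates for $\Sigma(\mathcal I_s)$ with $s<d$, or for $\Sigma(\mathcal I_G)$ with general $G$.

Our lower bounds rest on one construction. A density made of small bumps placed on an error-correcting code satisfies the hypothesis, yet has very many free parameters. Our upper bounds show that, in the exponent, this is the only obstruction besides the largest clique.

### 1.4 Organization of the paper

Section 2 recalls the RNF framework and Section 3 states the results. Section 4 contains the lemmas. The theorems are proved in Section 5.

## 2 Minimax risks with random normalizing factors

Fix $q>0$, $A>0$ and $\delta\in(0,1)$, and let $n^{-A}\le\alpha_n\le1-\delta$. An RNF is a statistic $\rho_n$ with values in $(0,\varphi_n(\Sigma)]$. Its risk with an estimator $\tilde f_n$ is taken over the whole of $\Sigma$:
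$$R_n^{(r)}(\tilde f_n,\rho_n)=\sup_{f\in\Sigma}\mathbb E_f\big(\rho_n^{-1}\|\tilde f_n-f\|_2\big)^q .$$
By Markov's inequality, a bounded risk yields confidence balls of radius $O(\rho_n)$ that are valid on $\Sigma$.

**Definition 2.1** ([7, 11]). The *characteristic* of $\rho_n$ is
$$x_n(\rho_n)=\inf\Big\{x:\ \inf_{f\in\Sigma(\mathcal I)}\mathbb P_f(\rho_n\le x)\ge1-\alpha_n\Big\}.$$
An RNF $\rho_n^*$ is *$\alpha_n$-optimal* if two conditions hold. It has bounded risk with some estimator. Moreover, whenever $x_n(\rho_n)/x_n(\rho_n^*)\to0$, the risk of $\rho_n$ tends to infinity for every choice of estimators.

## 3 Main results

Call $K\subset[d]$ a *clique* if $|K\cap I|\le1$ for all $I\in\mathcal I$, and let $\omega$ be the largest size of a clique. When $\omega=1$, the positive members of $\Sigma(\mathcal I)$ are product densities (Lemma 4.3).

For $t\in[0,1]^d$ write $t(J)=\sum_{i\in J}t_i$ and $\sigma(t)=\max_{I\in\mathcal I}t(I)$. Define
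$$\theta_*=\min_{K,\,t}\frac{\beta+\sigma(t)/2}{\beta+|K|+t(K^c)},\qquad \theta=\min\Big\{\frac{\beta}{2\beta+\omega},\ \theta_*\Big\},\tag{3.1}$$
where $K$ runs over the nonempty cliques and $t$ over $[0,1]^d$. Note that $\beta/(2\beta+d)<\theta<1/2$. For an arbitrarily small fixed $\varepsilon>0$, put
$$r_n=\begin{cases}n^{-\theta}&\text{if }\omega=1,\ \theta_*>\theta,\\ (\log n/n)^{\theta}&\text{if }\omega=1,\ \theta_*=\theta,\\ n^{-\theta+\varepsilon}&\text{if }\omega\ge2.\end{cases}$$

Throughout this section we assume $L\ge L_0(\beta,d,S)$, a constant fixed in Section 5.2.1. The upper bounds hold for every $L>0$. Positive constants $c,C$ may depend on all fixed parameters, but not on $n$ or $f$, and $n$ is taken large enough.

**Theorem 3.1.** *For every family $\mathcal I$,*
$$c\,n^{-\theta}\le\inf_{\tilde f_n}\sup_{f\in\Sigma(\mathcal I)}\big(\mathbb E_f\|\tilde f_n-f\|_2^q\big)^{1/q}\le C\,r_n .$$

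**Theorem 3.2.** *Let $n^{-A}\le\alpha_n\le1-\delta$.*

*(i) There is a pair $(f_n^*,\rho_n^*)$ with bounded risk and $x_n(\rho_n^*)\le\max\{\varphi_n(\alpha_n),r_n\}$.*

*(ii) For every $R>0$ there is $c>0$ such that $R_n^{(r)}(\tilde f_n,\rho_n)\le R$ implies*
$$x_n(\rho_n)\ge c\max\{\varphi_n(\alpha_n),n^{-\theta}\}.$$

*In particular, if $\theta>2\beta/(4\beta+d)$, then $\rho_n^*$ is $\alpha_n$-optimal, with characteristic of order $\varphi_n(\alpha_n)$. If $\theta<2\beta/(4\beta+d)$, no RNF with bounded risk has a characteristic of that order.*

**Corollary 3.3.** *For $\mathcal I=\mathcal I_s$ with $2\le s<d$, one has $\omega=1$ and*
$$\theta=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{2\beta+s}{2(\beta+d)}\Big\}.$$
*The minimax rate is exactly $n^{-\beta/(2\beta+1)}$ if $s>\frac{2\beta(d-\beta-1)}{2\beta+1}$. The accuracy $\varphi_n(\alpha_n)$ is optimal if $s>\frac{2\beta(d-2\beta)}{d+4\beta}$. Each conclusion fails by a power of $n$ under the reverse strict inequality.*

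Thus any $s\ge\max(2,2\beta)$ gives the full improvement of [18] in every dimension $d>s$, whereas any $s<2\beta$ fails for large $d$. For $\beta=2$, the value $s=2$ fails when $d>16$, the value $s=3$ fails when $d>40$, and $s=4$ never fails. Failure also occurs within the range $\beta>d/4$ of [18], for example at $\beta=5$, $d=18$, $s=2$.

For a graph $G$, let $\nu$ be the minimum of $\sum_iy_i$ over all cliques $K$ and all $y\in[0,1]^d$ such that $y_i+y_j\ge1$ for every non-edge $\{i,j\}$ disjoint from $K$.

**Corollary 3.4.** *For the pairwise Markov property of any non-complete graph $G$,*
$$\theta=\min\Big\{\frac{\beta}{2\beta+\omega},\ \frac{2\beta+1}{2(\beta+d-\nu)},\ \frac{\beta+1}{\beta+d}\Big\}.$$

The last term does not depend on $G$. However sparse the graph is, the pairwise Markov property does not remove the curse of dimensionality.

**Remark 3.5.** For $\mathcal I=\{[d]\}$ we have $\omega=1$ and $\theta_*\ge\min\{\beta/(\beta+1),1/2\}>\theta$. Theorem 3.2 then gives the optimal RNF of [18] for all $\beta>0$ and $d\ge2$, including the case $d=2$ left open there.

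**Remark 3.6.** Some condition on $L$ is necessary: if $\beta\le1$ and $Ld^{\beta/2}<1$, every member of $\Sigma$ is positive. We do not know whether the factors $(\log n)^\theta$ and $n^\varepsilon$ in $r_n$ can be removed. Consequently, when $\theta\le2\beta/(4\beta+d)$, Theorem 3.2 in general determines the best characteristic only up to these factors.

## 4 Preliminary results

Write $\|t\|_\infty=\max_it_i$ and
$$M(K,t)=\beta(2-\|t\|_\infty)+|K|+t(K^c).$$
For every nonempty clique $K$ and every $t\in[0,1]^d$,
$$2\beta+\sigma(t)\ \ge\ 2\theta M(K,t)+2(\theta_*-\theta)\|t\|_\infty .\tag{4.1}$$
Indeed, both sides are affine along each ray from the origin. The inequality holds at $t=0$ and at $\|t\|_\infty=1$, by (3.1) and $M\ge1$.

**Lemma 4.1.** *There are $c_1\in(0,1)$ and $C_1\ge S$ with the following properties. Let $f,f'\in\Sigma$, and let $Q\subset[0,1]^d$ be an axis-parallel cube or segment of side $w$.*

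*(a) If $\mu=\max_Qf\ge C_1w^\beta$, then $f\ge\mu/2$ on a subcube (subsegment) of side $c_1w$. In particular, every axis-parallel line through $x$ contains a segment of length $cf(x)^{1/\beta}$ on which $f\ge f(x)/2$.*

*(b) Suppose $|f-f'|\le\zeta$ on an array in $Q$ of mesh $w/M_0$, with $m+1$ points in each direction of $Q$. Then $|f-f'|\le C(M_0)(w^\beta+\zeta)$ on $Q$.*

**Proof.** On $Q$, each member of $\Sigma$ is within $Ld^{\beta/2}w^\beta$ of a polynomial of degree at most $m$. Part (b) follows by Lagrange interpolation.

For (a), take $C_1\ge8Ld^{\beta/2}$. The polynomial is then within $\mu/8$ of $f$, and its gradient is at most $C\mu/w$. It therefore varies by at most $\mu/4$ on a subcube of side $c_1w$ containing a maximizer of $f$. For the last assertion take $w=(f(x)/C_1)^{1/\beta}\le1$. ∎

The next lemma is a version of penalized least squares (Barron, Birgé and Massart [2]) in which low functions are cheap.

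**Lemma 4.2.** *Let $\mathcal D$ be a countable collection of measurable functions $u:[0,1]^d\to[0,S]$, with weights satisfying $\sum_ue^{-\ell(u)}\le1$. For finite $U\subset\mathcal D$ put*
$$g_U=\max_{u\in U}u,\qquad \operatorname{pen}(U)=\frac1n\sum_{u\in U}\|u\|_\infty\ell(u),$$
*with $g_\emptyset=0$. There is an estimator $\hat g$ with values in $[0,S]$ such that, for all $f\in\Sigma$, $U$ and $z\ge1$, with probability at least $1-e^{1-z}$,*
$$\|\hat g-f\|_2^2\le C\big(\|g_U-f\|_2^2+\operatorname{pen}(U)+z/n\big).$$

**Proof.** Let $P_n$ be the empirical measure and $P$ the law of $X$. Choose a finite set $\hat W$ minimizing $\|g_W\|_2^2-2P_ng_W+84\operatorname{pen}(W)$ to within $1/n$, and set $\hat g=g_{\hat W}$.

For $j\ge1$ put $\lambda_j=S2^{-j}$ and $y^{[j]}=\min\{(y-\lambda_j)_+,\lambda_j\}$. Then $y=\sum_jy^{[j]}$ on $[0,S]$. For a finite set $W$ define
$$\Delta=g_W-g_U,\qquad\Delta_j=g_W^{[j]}-g_U^{[j]},\qquad F=\max\{|g_W-f|,|g_U-f|\}.$$
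The function $\Delta_j$ depends on $W$ only through $W_j=\{u\in W:\|u\|_\infty>\lambda_j\}$. Also $|\Delta_j|\le\lambda_j$ and $\sum_j|\Delta_j|=|\Delta|\le2F$. Where $\Delta_j\ne0$, one of $g_W,g_U$ is below $2\lambda_j$, so $f\le2\lambda_j+F$. Hence
$$\sum_j\lambda_j^{-1}\Delta_j^2f\le2\Delta^2+|\Delta|F\le10F^2 .$$

Write $\ell(W)=\sum_{u\in W}\ell(u)$, and note that $\sum_We^{-\ell(W)}\le\prod_u(1+e^{-\ell(u)})\le e$. By Bernstein's inequality and a union bound, with probability at least $1-e^{1-z}$, for all $j$ and $W$,
$$(P_n-P)\Delta_j\le\frac1{40\lambda_j}\int\Delta_j^2f+\frac{21\lambda_j}{n}\big(\ell(W_j)+j+z\big).$$
Summing over $j$ gives
$$2(P_n-P)\Delta\le\tfrac12\|g_W-f\|_2^2+\tfrac12\|g_U-f\|_2^2+84\operatorname{pen}(W)+Cz/n .$$
Insert this, with $W=\hat W$, in the inequality defining $\hat W$. ∎

In applications, each $u$ is specified by a finite list of integers, and $\ell(u)$ is the length of that list in a prefix-free binary code.

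The next lemma is a continuous version of the block structure found in [15, Section 5].

**Lemma 4.3.** *Let $\omega=1$ and $f\in\Sigma(\mathcal I)$. Then $\{f>0\}$ is a countable disjoint union of sets $B=B_1\times\dots\times B_d$, with each $B_i$ nonempty and relatively open in $[0,1]$. If $f>0$ everywhere, there is only one such set. Put $b_i=|B_i|$ and $H=\max_Bf$. Then:*

*(a) $f1_B=H^{1-d}\prod_ih_i(x_i)$, where $h_i\le H$ is the restriction of $f$ to a line in direction $i$ and $\{h_i>0\}=B_i$;*

*(b) $H\le C(\min_ib_i)^\beta$;*

*(c) $\sum_B\prod_{i\notin I}b_i\le1$ for every $I\in\mathcal I$.*

**Proof.** Join two points of $\{f>0\}$ if they differ in one coordinate, and let $B$ be a connected class. Since $\omega=1$, identity (1.1) holds for all pairs. It shows that the restrictions of $f$ to the lines in direction $i$ through two joined points are positive multiples of each other. The same is then true for any two points of $B$.

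Changing one coordinate at a time shows that $B$ is the product of the positivity sets of these restrictions, and that $f$ factorizes on $B$. Taking the lines through a maximizer gives (a). Lemma 4.1(a) gives (b).

The positivity set of an $I$-section is a product set, so it lies in one class. Hence the sets $\prod_{i\notin I}B_i$ of different classes are disjoint, which gives (c). ∎

When $\omega\ge2$ we have no such description of the support. We show instead that a few values of $f$ determine most of the others, in the spirit of sample compression [1]. Put $r=n^{-\theta}$ and $\Gamma_N=\{1/N,2/N,\dots,1\}$.

**Lemma 4.4.** *Fix an integer $T\ge2$. Let $f\in\Sigma(\mathcal I)$, $r/4\le\lambda\le S$ and $N\ge2$. There are sets $Z,E\subset\Gamma_N^d$, with $f\ge2^{-dT}\lambda$ on $Z$ and*
$$|Z|\le C(\log n)^dN^{2d/T}\,\frac{nr^2}{\lambda},\qquad|E|\le C(\log n)^{d(T+1)}r^2N^{2\beta+d},$$
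*that have the following property. If $f'\in\Sigma(\mathcal I)$ satisfies $|\log(f'/f)|\le1/n$ on $Z$, then $|\log(f'/f)|\le3^{dT}/n$ at every $x\in\Gamma_N^d\setminus E$ with $f(x)\ge\lambda$.*

**Proof.** If $N$ is below a constant depending on $d$ and $T$, take $Z=\Gamma_N^d\cap\{f\ge\lambda\}$ and $E=\emptyset$. So assume $N$ is large.

*Step 1: counting points.* Let $\mathcal A=\{x\in\Gamma_N^d:f(x)\ge2^{-dT}\lambda\}$. For $x\in\mathcal A$ define
$$F_i(x)=\{y\in\Gamma_N:f(x^{i\to y})\ge f(x)/2\},\qquad N_i(x)=|F_i(x)|=N^{1-t_i(x)}.$$
Since $x_i\in F_i(x)$, we have $t(x)\in[0,1]^d$. Together with Lemma 4.1(a), this also gives $N_i(x)\ge cN\lambda^{1/\beta}$. That is,
$$N^{\beta\|t(x)\|_\infty}\le C/\lambda .\tag{4.2}$$

Let $J$ be a singleton or a subset of a member of $\mathcal I$. Fix the coordinates outside $J$, so that $f=\prod_{i\in J}h_i(x_i)$. For $x\in\mathcal A$ in this section, $N_i(x)$ depends only on $x_i$. Moreover, $h_i(x_i)$ lies in one of $\Lambda\le C\log n$ dyadic ranges below $\max h_i$. The values $x_i$ belonging to one range contribute at most $1$ to $\sum_{x_i}1/N_i$. Consequently
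$$\sum_{x\in\mathcal A\cap\text{section}}\ \prod_{i\in J}N_i(x)^{-1}\le\Lambda^{|J|}.\tag{4.3}$$
Summing over all sections and all $J\in\mathcal I$ gives
$$\sum_{x\in\mathcal A}N^{\sigma(t(x))-d}\le|\mathcal I|\Lambda^d .\tag{4.4}$$

Call $x\in\mathcal A$ *thin* if $N^{2\beta+\sigma(t(x))}>r^{-2}$. By (4.4), there are at most $C\Lambda^dr^2N^{2\beta+d}$ thin points.

Suppose $x$ is not thin and $K$ is a nonempty clique. With $t=t(x)$, inequality (4.1) gives
$$N^{M(K,t)-2\beta-\sigma(t)}\le\big(N^{2\beta+\sigma(t)}\big)^{1/(2\theta)-1}\le nr^2 .$$
Therefore, by (4.2),
$$\prod_{i\notin K}N_i(x)^{-1}=N^{\sigma(t)-d}\,N^{\beta\|t\|_\infty}\,N^{M(K,t)-2\beta-\sigma(t)}\le C\,N^{\sigma(t)-d}\,\frac{nr^2}\lambda .\tag{4.5}$$

*Step 2: a random forest.* Draw independent uniform labels $V_{i,a}(y)\in[0,1]$ for $i\in[d]$, $0\le a\le T$ and $y\in\Gamma_N$. A node is a pair $(x,p)\in\mathcal A\times\{0,\dots,T\}^d$. Coordinate $i$ is *loose* at this node if $N_i(x)\ge N^{(p_i+2)/T}$, which forces $p_i\le T-2$.

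The roots are the nodes $(x,0)$ with $f(x)\ge\lambda$. A node is a leaf if its loose coordinates form a clique. Otherwise, take the first pair $i\ne j$ of loose coordinates lying in a common member of $\mathcal I$. Let $y$ minimize $V_{i,p_i+1}$ on $F_i(x)$, and let $z$ minimize $V_{j,p_j+1}$ on $F_j(x)$. The node has the three children
$$(x^{i\to y},p+e_i),\qquad(x^{j\to z},p+e_j),\qquad(x^{i\to y,\,j\to z},p+e_i+e_j),$$
where $e_i$ are the unit vectors. By (1.1) and induction, $f(x)\ge2^{-|p|}\lambda$ at every node, where $|p|=\sum_ip_i$. So all points stay in $\mathcal A$, and the depth is at most $dT$.

The number of occurrences of $(x,p)$ in the forest depends only on the labels $V_{i,a}$ with $a\le p_i$. It is thus independent of the elements $y,z$ used for its children, which are independent and uniform on $F_i(x)$ and $F_j(x)$. Let $\mathsf m_u$ be the largest expected number of occurrences of a node with $|p|=u$. Applying (4.3) to lines and planes gives
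$$\mathsf m_u\le d\Lambda\,\mathsf m_{u-1}+d^2\Lambda^2\,\mathsf m_{u-2},\qquad\mathsf m_0\le1,\quad\mathsf m_{-1}=0 .$$
Hence $\mathsf m_u\le(2d\Lambda)^u$.

Let $E$ be the set of points at the roots of the trees that contain a thin point. Then $\mathbb E|E|\le C\Lambda^{d(T+1)}r^2N^{2\beta+d}$.

*Step 3: the leaves.* If $i$ is loose at $(x,p)$, the smallest label $V_{i,p_i+1}$ on $F_i(x)$ exceeds $N^{-(p_i+1)/T}$ with probability at most $\exp(-N^{1/T})$. By a union bound, with probability at least $3/4$ every node of the forest satisfies
$$V_{i,p_i}(x_i)\le N^{-p_i/T}\quad\text{for all }i.\tag{4.6}$$

Let $Z$ consist of the non-thin $x\in\mathcal A$ for which, for some $p$, (4.6) holds and the loose coordinates of $(x,p)$ form a clique. For such a pair $(x,p)$, choose a nonempty clique $K$ containing the loose coordinates. The probability of (4.6) is
$$N^{-|p|/T}\le N^{2d/T}\prod_{i\notin K}N_i(x)^{-1}.$$
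By (4.5) and (4.4), $\mathbb E|Z|\le C\Lambda^dN^{2d/T}nr^2/\lambda$.

By Markov's inequality, we can fix labels such that (4.6) holds at all nodes and $|E|$, $|Z|$ are at most four times their expectations. Every tree rooted outside $E$ then has all its leaves in $Z$. Identity (1.1) holds for both $f$ and $f'$. So $|\log(f'/f)|$ at a node is at most the sum of its values at the three children, and induction up the tree finishes the proof. ∎

The last lemma is a form of Fano's inequality.

**Lemma 4.5.** *Let $f_0$ and $f_v=f_0+\sum_{j=1}^Dv_j\psi_j$, $v\in\{-1,1\}^D$, be densities. Suppose that the $\psi_j$ have disjoint supports and common $L_2$ norm $\gamma$, and that $n\int(f_v-f_0)^2/f_0\le\eta^2D$. Let $\bar{\mathbb P}$ be the joint law of a uniform $v$ and a sample from $f_v$. Then every estimator satisfies*
$$\bar{\mathbb P}\big(\|\tilde f_n-f_v\|_2\le\gamma\sqrt D/2\big)\le8\eta^2+6/D .$$

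**Proof.** Put $\hat v_j=\operatorname{sign}\langle\tilde f_n-f_0,\psi_j\rangle$. On the event in question, $\hat v$ makes at most $D/4$ errors. If the sample is instead drawn from $f_0$, independently of $v$, this has probability at most $e^{-D/8}$ by Hoeffding's inequality. The Kullback divergence of $\bar{\mathbb P}$ from this second law is at most $\eta^2D$. By the data processing inequality, the required probability is at most $(\eta^2D+\log2)/(D/8)$. ∎

## 5 Proofs of the main results

### 5.1 Upper bound

We first construct, for each $n$, a collection $\mathcal D$ such that every $f\in\Sigma(\mathcal I)$ has a finite $U\subset\mathcal D$ with
$$\|g_U-f\|_2^2+\operatorname{pen}(U)\le Cr_n^2 .\tag{5.1}$$
Lemma 4.2 then gives
$$\sup_{f\in\Sigma(\mathcal I)}\mathbb P_f\big(\|\hat g-f\|_2^2>C(r_n^2+z/n)\big)\le e^{1-z},\qquad z\ge1 .\tag{5.2}$$
Integrating in $z$ proves the upper bound of Theorem 3.1.

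#### 5.1.1 Proof of (5.1) when $\omega=1$

Consider a set $B$ of Lemma 4.3. Let $b=\min_ib_i$, let $b_{i_0}=\max_ib_i$, and put
$$\Lambda_B=\log(e/b),\qquad w=w_B=\min\Big\{b,\ \Big(\frac{b^\beta\Lambda_B}{n\prod_{i\ne i_0}b_i}\Big)^{\frac1{2\beta+1}}\Big\}<1 .$$
If $w=b$, we omit $B$. By Lemma 4.3(b), this costs at most $H^2|B|\le Cw^{2\beta}|B|$. The remaining sets have $b>n^{-1/(\beta+1)}$, so they are finite in number.

For a remaining set, put $k=\lceil(m+1)/w\rceil$. Following Kolmogorov and Tikhomirov [8], record each factor $h_i$ through the integers
$$z_j=\big\lfloor h_i(j/k)\,k^\beta/C_1\big\rfloor,\qquad0\le j\le k .$$
Their differences of order $m+1$ are bounded by a constant. By Lemma 4.1(a), at most $Cb_ik$ of the $z_j$ are nonzero, and so the same holds for the differences.

It suffices to list $k$, the first $m+1$ integers, and the positions and values of the nonzero differences. This takes at most
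$$C\log(ek)+Cb_ik\log(e/b_i)\le Cb_{i_0}\Lambda_B/w$$
bits, because $\log(ek)\le C(\Lambda_B+b/w)$. We also record $\tilde H$, the value of $H$ rounded up to a multiple of $k^{-\beta}$.

Let $\tilde h_i$ be the pointwise infimum of all restrictions of members of $\Sigma$ to axis-parallel lines that have the same record as $h_i$. It is upper semicontinuous, and $0\le h_i-\tilde h_i\le Cw^\beta$ by Lemma 4.1(b). Define
$$u_B=\tilde H^{1-d}\prod_i\tilde h_i(x_i),$$
and let $\mathcal D$ consist of all functions with values in $[0,S]$ that arise from such records. Since $h_i\le H$, telescoping the product gives $0\le f1_B-u_B\le Cw^\beta1_B$. By the choice of $w$,
$$\frac{\|u_B\|_\infty\ell(u_B)}n\le\frac{Cb^\beta b_{i_0}\Lambda_B}{nw}=Cw^{2\beta}|B| .$$
With $U=\{u_B\}$, the left side of (5.1) is therefore at most $C\sum_Bw_B^{2\beta}|B|$.

Let $\pi_B=\min_{I\in\mathcal I}\prod_{i\in I}b_i$. Lemma 4.3(c) gives $\sum_B|B|/\pi_B\le|\mathcal I|$, so it remains to bound $w_B^{2\beta}\pi_B$ uniformly. Write $b_i=w^{t_i}$ with $t\in[0,1]^d$, and put $M=M(\{i_0\},t)\ge1$. The definition of $w$ gives
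$$w^M\le\min\{b,\Lambda_B/n\}\le\log(en)/n .$$
By (4.1),
$$w^{2\beta}\pi_B=w^{2\beta+\sigma(t)}\le(w^M)^{2\theta}\,b^{2(\theta_*-\theta)}.$$
This is always at most $C(\log n/n)^{2\theta}$. If $\theta_*>\theta$, it is at most $n^{-2\theta}\Lambda_B^{2\theta}b^{2(\theta_*-\theta)}\le Cn^{-2\theta}$. ∎

#### 5.1.2 Proof of (5.1) when $\omega\ge2$

Fix $T>2d/\varepsilon$ and an integer $M_0\ge(m+1)/c_1$. Consider the levels $\mu=S2^{-j}$, $j\ge1$, that exceed $r/2$. For each level, let $k_\mu$ be the least power of two with $C_1k_\mu^{-\beta}\le\mu$. Let $k^*\asymp r^{-1/\beta}$ be the largest of the $k_\mu$.

For each $\mu$ and each power of two $k\in[k_\mu,k^*]$, apply Lemma 4.4 with $\lambda=\mu/2$ and $N=M_0k\le Cn$. Record $\mu$, $k$, the set $Z$, and the integers $\lfloor n\log f(x)\rfloor$ for $x\in Z$. This takes at most $C(1+|Z|)\log n$ bits.

Let $u_{\mu,k}$ be the minimum of $2\mu$ and the pointwise infimum of all $f'\in\Sigma(\mathcal I)$ compatible with this record. The collection $\mathcal D$ consists of all functions obtained from records in this way. Take $U=\{u_{\mu,k}\}$. Then $0\le g_U\le f$, and since $U$ has $O(\log^2n)$ elements,
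$$\operatorname{pen}(U)\le C(\log n)^{d+3}n^{2d/T}r^2\le Cr_n^2 .$$

Divide $[0,1]^d$ into closed cubes of side $1/k$, and let $E_{\mu,k}$ be the union of those that meet the exceptional set $E$. Its volume is at most $C(\log n)^Cr^2k^{2\beta}$.

Suppose that $\mu<f(x)\le2\mu$ and $x\notin E_{\mu,k}$. By Lemma 4.1(a), a cube containing $x$ includes an array of $(m+1)^d$ consecutive grid points at which $f\ge\mu/2$. None of these points lies in $E$. By Lemma 4.4, every compatible $f'$ is within $C/n\le Ck^{-\beta}$ of $f$ on the array. Lemma 4.1(b) then gives $f(x)-u_{\mu,k}(x)\le Ck^{-\beta}$.

We also have the trivial bound $f(x)\le2\mu\le Ck_\mu^{-\beta}$. Considering the smallest $k$ with $x\in E_{\mu,k}$, if there is one, we obtain
$$(f-g_U)^2\le Cr^2+C\sum_kk^{-2\beta}1_{E_{\mu,k}}\qquad\text{on }\{\mu<f\le2\mu\}.$$
Outside these level sets, $f\le r$. Integration gives $\|f-g_U\|_2^2\le C(\log n)^Cr^2\le Cr_n^2$. ∎

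#### 5.1.3 Proof of Theorem 3.2(i)

We estimate the loss of $\hat g$ on fresh data, as Robins and van der Vaart [14] do. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$, and compute $\hat g$ from the first.

Put $k=\lceil\varphi_n(\alpha_n)^{-1/\beta}\rceil$. Let $\Pi$ be the orthogonal projection on the functions that are polynomials of degree at most $m$ on each of the $k^d$ cubes of side $1/k$. It is bounded on $L_\infty$ uniformly in $k$, and $\|f-\Pi f\|_2\le C\varphi_n(\alpha_n)$ for $f\in\Sigma$.

Let $\hat f'=\Pi f+\xi'$ and $\hat f''=\Pi f+\xi''$ be the projection estimators from the other two subsamples. Define
$$T_n=\langle\hat f'-\hat g,\hat f''-\hat g\rangle,\qquad\Delta=\|\Pi f-\hat g\|_2,\qquad v_n=k^{d/2}/n .$$
Then $v_n\sqrt{\log(2/\alpha_n)}\asymp\varphi_n(\alpha_n)^2$, and
$$T_n-\Delta^2=\langle\xi'+\xi'',\Pi f-\hat g\rangle+\langle\xi',\xi''\rangle .$$
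By Bernstein's inequality, conditionally on $\hat g$, the first term has absolute value at most $\Delta^2/2+Cz/n$ with probability at least $1-4e^{-z}$.

For the second term we use Giné, Latała and Zinn [5, Corollary 3.4]. Let $h$ be a bounded symmetric kernel, centered in each variable, and let $(Y_i)$, $(Y_j')$ be independent samples of size $n'$ from $P$. For $z\ge1$, with probability at least $1-Ce^{-z}$,
$$\Big|\sum_{i,j}h(Y_i,Y_j')\Big|\le C\Big(n'\|h\|_{2}\sqrt z+n'\|h\|_{\rm op}z+\sqrt{n'}\sup_x\|h(x,\cdot)\|_{2}\,z^{3/2}+\|h\|_\infty z^2\Big).$$
Here the $L_2$ and operator norms are taken under $P$.

For the centered kernel of $\Pi$, the four norms are at most $Ck^{d/2}$, $C$, $Ck^{d/2}$ and $Ck^d$. Both $k$ and $1/v_n$ grow polynomially in $n$. Hence, uniformly over $f\in\Sigma$ and $1\le z\le\log^2n$, with probability at least $1-Ce^{-z}$,
$$|T_n-\Delta^2|\le\Delta^2/2+Cv_n\sqrt z .\tag{5.3}$$

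Let $y_n=\max\{\varphi_n(\alpha_n),r_n\}$, which is below $\varphi_n(\Sigma)$ for small $\varepsilon$. Let $\bar f_n$ be a projection estimator attaining $\varphi_n(\Sigma)$ on $\Sigma$ in $q$th moment [6, Section 5.1]. Define
$$(f_n^*,\rho_n^*)=\begin{cases}(\hat g,\ y_n)&\text{if }T_n\le C_2y_n^2,\\(\bar f_n,\ \varphi_n(\Sigma))&\text{otherwise.}\end{cases}$$
For $f\in\Sigma(\mathcal I)$, apply (5.2) and (5.3) with $z=\log(C'/\alpha_n)$ and $C'$ large. If $C_2$ is large enough, the first case occurs with probability at least $1-\alpha_n$. Thus $x_n(\rho_n^*)\le y_n$.

For arbitrary $f\in\Sigma$, the second case contributes a bounded amount to the risk. For the first, (5.3) gives
$$\mathbb P_f\big(T_n\le C_2y_n^2,\ \|\hat g-f\|_2>Cy_nz^{1/4}\big)\le Ce^{-z},\qquad1\le z\le\log^2n .$$
Since $\|\hat g-f\|_2/y_n\le Sn$, this contribution is bounded too. ∎

### 5.2 Lower bound

#### 5.2.1 Construction of two families of densities

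Let $\phi\not\equiv0$ be smooth, supported in $(0,1)$ and symmetric about $1/2$, with $0\le\phi\le1$. Put $\psi(u)=(2u-1)\phi(u)$, so that $\int\psi=0$ and $|\psi|\le\phi$.

Since $S>1$, there are $\kappa\in(0,1)$ and a smooth density $\chi$ on $[0,1]$ that vanishes on $[0,\kappa]$ and satisfies $\|\chi\|_\infty^d\le S$. Choose $L_0$ so that $\chi^{\otimes d}$ satisfies the Hölder condition with constant $L_0/2$.

The sums of bumps below have derivatives of order $j\le m+1$ bounded by $Cc_0k^{j-\beta}$. They therefore satisfy the Hölder condition with constant $C'c_0$. We fix $c_0\in(0,1)$ small enough that all the densities belong to $\Sigma$, for every $k$ and every $\eta\in(0,1)$.

**The flat family.** For nonempty $K\subset[d]$ and an integer $k$, put $f_0=1$ and
$$f_v(x)=1+\eta c_0k^{-\beta}\sum_{z\in\{0,\dots,k-1\}^K}v_z\prod_{i\in K}\psi(kx_i-z_i).$$
Here $D=k^{|K|}$ and $\gamma\sqrt D\asymp\eta k^{-\beta}$. Lemma 4.5 applies whenever $k^{2\beta+|K|}\ge n$.

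If $K$ is a clique, then $f_v\in\Sigma(\mathcal I)$, because each $I$-section depends on at most one variable. With $|K|=\omega$ and $k=\lceil n^{1/(2\beta+\omega)}\rceil$, we obtain $\gamma\sqrt D\ge c\eta n^{-\beta/(2\beta+\omega)}$.

**The coded family.** Suppose that $\theta_*<\beta/(2\beta+\omega)$. By the bound on $\theta_*$ in Remark 3.5, this implies $[d]\notin\mathcal I$. Let $(K,t)$ attain $\theta_*$, and put
$$k=\big\lceil n^{1/(\beta+|K|+t(K^c))}\big\rceil,\qquad k_i=\begin{cases}k,&i\in K,\\ \lceil k^{t_i}\rceil,&i\notin K.\end{cases}$$

As in Gilbert's construction [4], choose a maximal set $W\subset\prod_{i\notin K}\{0,\dots,k_i-1\}$ in which no two distinct words differ only inside a single member of $\mathcal I$. Each word excludes at most $Ck^{\sigma(t)}$ words. Hence the index set $\mathcal Z=\{0,\dots,k-1\}^K\times W$ has size
$$D\ge ck^{-\sigma(t)}\prod_{i=1}^dk_i,\qquad D\ge k .$$

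For $z\in\mathcal Z$ put $\Phi_z(x)=\prod_i\phi(k_ix_i/\kappa-z_i)$. Fix $i_0\in K$, and obtain $\Psi_z$ from $\Phi_z$ by replacing $\phi$ with $\psi$ in the factor $i_0$. Define
$$f_v=a_0\,\chi^{\otimes d}+c_0k^{-\beta}\sum_{z\in\mathcal Z}(\Phi_z+\eta v_z\Psi_z).$$
The constant $a_0\in(0,1)$ makes the integral equal to one, and it does not depend on $v$. Let $f_0$ correspond to $v=0$.

We check that $f_v\in\Sigma(\mathcal I)$. Fix $I\in\mathcal I$ and the coordinates outside $I$; there is at least one such coordinate.

- If one of the fixed coordinates exceeds $\kappa$, only the first term remains, and it is a product.
- Otherwise the first term vanishes. The bumps that contribute have indices that agree outside $I$, so they share one word of $W$. They can then differ only in the coordinate of $I\cap K$, of which there is at most one. The factors in all other coordinates of $I$ are common to them, so their sum is a product.

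Finally, $|\Psi_z|\le\Phi_z$ gives
$$n\int\frac{(f_v-f_0)^2}{f_0}\le\frac{\eta^2Dnk^{-\beta}}{\prod_ik_i}\le\eta^2D .$$
So Lemma 4.5 applies, with
$$\gamma\sqrt D\ge c\eta k^{-\beta}\Big(D\Big/\prod_ik_i\Big)^{1/2}\ge c\eta k^{-\beta-\sigma(t)/2}\ge c\eta n^{-\theta_*}.$$

#### 5.2.2 Proof of the lower bounds

One of the two families lies in $\Sigma(\mathcal I)$ and satisfies $D\to\infty$ and $\gamma\sqrt D\ge c\eta n^{-\theta}$. Lemma 4.5 with $\eta$ small proves the lower bound of Theorem 3.1.

For Theorem 3.2(ii), suppose that the risk is at most $R$, and put $x=x_n(\rho_n)$ and $C_R=(8R/\delta)^{1/q}$. By Markov's inequality,
$$\mathbb P_f\big(\|\tilde f_n-f\|_2>C_R\rho_n\big)\le\delta/8,\qquad f\in\Sigma .$$
Take $\eta$ and $1/D$ so small that $8\eta^2+6/D<\delta/8$. For any family in $\Sigma$ to which Lemma 4.5 applies, it follows that
$$\bar{\mathbb P}(\rho_n\le x)\ge\delta/4\quad\Longrightarrow\quad C_Rx\ge\gamma\sqrt D/2 .\tag{5.4}$$
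For a family in $\Sigma(\mathcal I)$, the probability on the left is at least $1-\alpha_n\ge\delta$. This proves $x\ge cn^{-\theta}$.

The other bound is the second moment argument of [11, 18]. Take the flat family with $K=[d]$ and $k=\lceil\varphi_n(\alpha_n)^{-1/\beta}\rceil$, so that $k^{2\beta+d}\ge n$. Let $Y$ be the likelihood ratio of the mixture with respect to the uniform density $f_0$. For independent uniform $v,v'$,
$$\mathbb E_{f_0}Y^2=\mathbb E\big(1+\gamma^2\langle v,v'\rangle\big)^n\le\cosh(n\gamma^2)^D\le e^{n^2\gamma^4D/2}\le(2/\alpha_n)^{C\eta^4}.$$
Since $f_0\in\Sigma(\mathcal I)$, we have $\mathbb P_{f_0}(\rho_n>x)\le\alpha_n$. By the Cauchy–Schwarz inequality and $\alpha_n\le1-\delta$,
$$\bar{\mathbb P}(\rho_n>x)\le\big(\alpha_n(2/\alpha_n)^{C\eta^4}\big)^{1/2}\le1-\delta/4$$
for $\eta$ small enough. Now (5.4) gives $x\ge c\,\varphi_n(\alpha_n)$. ∎

#### 5.2.3 Proofs of the corollaries

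**Corollary 3.3.** The nonempty cliques are the singletons. If $u$ is the mean of the $d-1$ values $t_i$, $i\notin K$, then $\sigma(t)\ge su$. Equality holds when these values are equal and $t$ vanishes on $K$. Hence
$$\theta_*=\min_{0\le u\le1}\frac{\beta+su/2}{\beta+1+(d-1)u}=\min\Big\{\frac\beta{\beta+1},\ \frac{2\beta+s}{2(\beta+d)}\Big\}.$$
The two thresholds follow by comparing the last fraction with $\beta/(2\beta+1)$ and with $2\beta/(4\beta+d)$. ∎

**Corollary 3.4.** In (3.1) we may assume that $K$ is a maximal clique and that $t$ vanishes on $K$. For $0\le u\le2$, let $F(u)$ be the maximum of $t(K^c)$ subject to $\sigma(t)\le u$. The substitution $y_i=1-t_i$ shows that $F(1)=|K^c|-\nu_K$, where $\nu_K$ is the minimum defining $\nu$ with $K$ fixed.

Every vertex outside $K$ lies in a non-edge, so $F(u)=uF(1)$ for $u\le1$. For $1\le u\le2$, we may raise each $t_i$, $i\notin K$, to at least $u-1$ without violating a constraint. The substitution $t_i=u-1+(2-u)t_i'$ then gives
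$$F(u)=(u-1)|K^c|+(2-u)F(1).$$
Thus $(\beta+u/2)/(\beta+|K|+F(u))$ is monotone on $[0,1]$ and on $[1,2]$. Its values at $u=0,1,2$ are
$$\frac{\beta}{\beta+|K|},\qquad\frac{2\beta+1}{2(\beta+d-\nu_K)},\qquad\frac{\beta+1}{\beta+d}.$$
The first exceeds $\beta/(2\beta+\omega)$. Minimizing over $K$ gives the formula. ∎
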